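# AN ELEMENTARY PROOF OF TRULY SUBQUADRATIC GAUSSIAN SVM TRAINING ON STRUCTURED INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Anonymous (2027). It states that a Gaussian support vector machine on $n$ inputs over a separated fixed-size alphabet, in dimension $d\le C\log n$, can be trained to additive dual error $\varepsilon$ in $n^{2-\delta+o(1)}\log(n/\varepsilon)$ operations and near-linear space. We retain repeated inputs, all four formulations, and the saving $\delta=\Omega(1/(C\log^2(C+2)))$. The original proof uses probabilistic threshold polynomials, fast rectangular matrix multiplication, blockwise medians, and restarted acceleration. We replace these by random signs, univariate interpolation, sorting, and ordinary proximal gradient steps. The argument also gives the extension to continuous coordinates, with more coordinates and near-linear space.

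## 1 INTRODUCTION

Training a Gaussian support vector machine (SVM) means maximizing a concave quadratic function whose matrix has an entry for every pair of examples (Cortes & Vapnik, 1995). A direct evaluation of even one gradient therefore takes quadratic time.

Anonymous (2027) showed that this cost can be avoided, at any precision, when the examples have $O(\log n)$ coordinates from a separated finite alphabet. The heart of that proof is an exact kernel-vector product. It depends on two substantial results: the optimal-degree probabilistic polynomials of Alman & Williams (2015), and near-quadratic rectangular matrix multiplication (Le Gall, 2012).

A sampled polynomial already gives a low-rank matrix that is correct in most entries, and multiplying such a matrix by a vector is easy. The difficulty is that the incorrect entries have unknown positions. The original proof outvotes them block by block, and uses fast matrix multiplication to obtain the votes. We ask whether *the low-rank matrix can be chosen so that its errors are easy to find*.

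**Table 1:** Ingredients of the two proofs.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Low-rank matrix | Cited polynomials for all thresholds | Random signs and interpolation |
| Removing errors | Blockwise medians over many polynomials | Direct correction of listed entries |
| Subquadratic time | Cited rectangular multiplication | Sorting |
| Optimization | Acceleration with restarts | Ordinary proximal gradient steps |

### 1.1 Contributions and Approach

**Discrete Inputs.** Theorems 1 and 5 below are Theorems 1 and 6 of Anonymous (2027), with an explicit constant of the same order in the dimension constant and alphabet size. Their proofs assume only basic linear algebra, Markov's inequality, and sorting. Citations record credit and supply no step of the argument.

**Continuous Coordinates.** Theorem 6 allows $0.24\log n/\log\log n$ additional real coordinates in near-linear space. It contains their Theorem 7, where the constant is below $0.16$, or below $0.08$ for near-linear space.

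**The Mechanism.** For signs $\xi_t\in\{\pm1\}$,
$$\sum_t z_t=\sum_t \xi_tz_t+2\sum_{t:\,\xi_t=-1}z_t. \tag{1}$$
With random signs, the first sum on the right is usually small, and the second has about half as many terms. Iterating writes the kernel's exponent as a combination of sums that are usually small. Interpolating each exponential on its small range gives a low-rank matrix. An error requires two sign vectors to agree, or to disagree, unusually often. Sorting on random sets of coordinates finds all such pairs.

### 1.2 Related Works

**Polynomials and low rank.** Recursive subsampling combined with interpolation on a short range is due to Alman & Williams (2015). Our use of (1) is a variant of their idea: exponentiation turns the recursion into a product, so no threshold tests are needed. Interpolation also underlies the low-rank-plus-sparse decompositions of Alman & Williams (2017) and Alman (2021). The block sums in the original proof come from Björklund & Kaski (2021). Recent algorithms for thin matrix products rest on further bilinear identities (Alman & Vassilevska Williams, 2026; Alman et al., 2026), none of which is needed here.

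**Hashing and sparse corrections.** Finding correlated vectors by sampling coordinates goes back to Paturi et al. (1989) and Indyk & Motwani (1998). The comparison of probabilities in Lemma 3 resembles the proof of the Chernoff bound by Impagliazzo & Kabanets (2010). Chen et al. (2021) correct a low-rank approximation of attention on entries found by hashing. Their result is approximate, whereas our correction covers every erroneous entry.

**Optimization and quadrature.** We keep several ideas from Anonymous (2027), and reprove them: merging equal inputs, the tensor and Schur spectral bounds, and the breakpoint search, which they credit to Dai & Fletcher (2006). The contraction argument is standard (Nesterov, 2013). Section 6 uses the classical trapezoidal rule for Gaussians (Trefethen & Weideman, 2014).

## 2 Preliminaries

### 2.1 The Dual Problem and Accuracy

Given $n\ge2$ inputs $x_i$ with labels $y_i\in\{\pm1\}$, put $K_{ij}=e^{-\|x_i-x_j\|^2}$, $Y=\operatorname{diag}(y)$, and
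$$F(\alpha)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top YKY\alpha. \tag{2}$$
A feasible vector satisfies $0\le\alpha_i\le U$, where $U=\infty$ for a hard margin and $0<U<\infty$ for a soft margin. A bias adds the constraint $y^\top\alpha=0$. These choices give the *four formulations*. Training to error $\varepsilon$ means returning an exactly feasible $\widehat\alpha$ with $F(\widehat\alpha)\ge\mathrm{OPT}-\varepsilon$, where OPT is the supremum of $F$ over feasible vectors.

### 2.2 Notation and Computation Model

As in the original theorem, real arithmetic, comparisons, elementary functions, and random choices have unit cost. Space is the number of stored scalars. We write $\circ$ for entrywise multiplication, $z^V=\prod_{t\in V}z_t$, and $\operatorname{clip}(t,l,r)$ for the point of $[l,r]$ nearest to $t$. Logarithms are natural. The notation $\widetilde O$ hides powers of $\log n$ and constants depending on fixed parameters. We assume $n$ is large in terms of those parameters; for bounded $n$, the kernel can be formed directly.

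For $C\ge1$ and an integer $b\ge1$, define
$$\sigma(C,b)=\frac1{C\,[640\,b\log(16bC)]^2}<10^{-6}. \tag{3}$$

## 3 Exact Products and the Boolean Training Guarantee

**Theorem 1.** *Fix $C\ge1$ and let $\sigma=\sigma(C,1)=\Omega(1/(C\log^2(C+2)))$. Suppose $x_1,\dots,x_n\in\{0,a\}^d$, with $d\le C\log n$ and $a^2\ge\log(12C/\sigma)$. If $U=\infty$, suppose equal inputs have equal labels. For every $\varepsilon\in(0,1)$, each of the four formulations can be trained to error $\varepsilon$, with probability at least $1-n^{-10}$, in $n^{1+o(1)}$ space and*
$$n^{2-7\sigma/8+o(1)}\log(n/\varepsilon)$$
*operations. No separate preprocessing is required.*

This section constructs the kernel products, and Section 4 completes the proof.

### 3.1 The Product Guarantee

**Theorem 2.** *Fix $C$ and $b$, and let $\sigma=\sigma(C,b)$. Given reals $\theta_1,\dots,\theta_b$ and vectors $u_i^p,w_j^p\in\{\pm1\}^d$ with $d\le C\log n$, let*
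$$K_{ij}=\exp\Big(\sum_{p=1}^b\theta_p\langle u_i^p,w_j^p\rangle\Big),\qquad i,j\in[n]. \tag{4}$$
*A randomized procedure answers each query $v\in\mathbb R^n$ in $\widetilde O(n^{2-2\sigma})$ operations and $\widetilde O(n)$ space, with its setup charged to the first query. With probability at least $1-n^{-10}$, its answer is $Kv$ for all $v$ simultaneously.*

### 3.2 Finding the Large Inner Products

Consider vectors $u_i,w_j\in\{\pm1\}^\ell$, signs $\xi\in\{\pm1\}^\ell$, and a list $\mathcal S$ of nonempty subsets of $[\ell]$. A *collision* is a triple $(i,j,S)$, with $S$ from the list, such that $\xi\circ u_i\circ w_j$ is constant on $S$.

Equivalently, $\xi\circ u_i$ and $w_j$ have the same restriction to $S$ up to sign. Normalize each restriction to begin with $+1$, and sort. The collisions on $S$ can then be counted in $\widetilde O(n)$ operations by multiplying bucket sizes, and listed at constant additional cost each.

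**Lemma 3.** *Let $h\ge1$, $1\le\ell\le C\log n$, and $m=\lceil\sqrt{\ell h}\rceil$. In $\widetilde O(2^mn)$ operations and $\widetilde O(n+2^m)$ space, one can choose $\xi$ with at most $\ell/2$ negative entries and a list of $\widetilde O(2^m)$ sets so that, with probability at least $1-n^{-11}$:*

*(a) every pair $(i,j)$ with $|\langle\xi\circ u_i,w_j\rangle|>4m$ occurs in a collision;*

*(b) there are at most $60n^2e^{-h}\log n$ collisions.*

*Proof.* If $\ell\le4m$, take $\xi=\mathbf 1$ and the empty list. Assume $\ell>4m$.

If the entries of $z\in\{\pm1\}^\ell$ sum to more than $4m$ in absolute value, then more than $\ell/2+2m$ of them share a sign. A uniformly random $m$-subset lies among these entries with probability at least
$$\Big(\frac{\ell/2+m}{\ell}\Big)^m=2^{-m}\Big(1+\frac{2m}\ell\Big)^m\ge2^{-m}e^{m^2/\ell}\ge2^{-m}e^h=:\gamma.$$
Here we used $1+2t\ge e^t$ on $[0,1]$. In particular, $\gamma\le1$.

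Let $\mathcal S$ consist of $M=\lceil14\gamma^{-1}\log n\rceil\le15\gamma^{-1}\log n$ independent random $m$-subsets. For any fixed $\xi$, property (a) fails with probability at most $n^2(1-\gamma)^M\le n^{-12}$.

Now fix the list and take $\xi$ uniformly at random. Each $\xi\circ u_i\circ w_j$ is uniform, so the expected number of collisions is
$$n^2M2^{1-m}\le30n^2e^{-h}\log n.$$
By Markov's inequality, (b) holds with probability at least $1/2$.

Draw $\lceil12\log_2n\rceil$ independent candidates for $\xi$, count their collisions, and keep one with the fewest. It satisfies (b) except with probability $n^{-12}$. All candidates satisfy (a) except with probability $O(n^{-12}\log n)$. Finally, replace $\xi$ by $-\xi$ if most of its entries are negative. This changes neither (a) nor (b). □

### 3.3 Low Rank and a Sparse Correction

*Proof of Theorem 2.* Set $h=2\sigma\log n$, which is at least $1$ for large $n$.

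**Halving.** For each $p$, apply Lemma 3 to the vectors $u_i^p,w_j^p$, and let $J=\{t:\xi_t=-1\}$. By (1),
$$\langle u_i^p,w_j^p\rangle=\langle\xi\circ u_i^p,w_j^p\rangle+2\langle u_i^p|_J,w_j^p|_J\rangle,\qquad |J|\le d/2.$$
Repeat on the restrictions to $J$, with fresh randomness, until no coordinates remain. Indexing all calls by $f$, we obtain
$$K_{ij}=\prod_f\exp\big(\vartheta_f\langle\bar u_{if},\bar w_{jf}\rangle\big).$$
Here $\vartheta_f$ is a power of two times some $\theta_p$. The vectors $\bar u_{if},\bar w_{jf}\in\{\pm1\}^{\ell_f}$ are those of call $f$, with its signs absorbed into $\bar u_{if}$. The lengths at least halve at each step, so
$$\ell_*:=\sum_f\ell_f\le2bd,\qquad \sum_f\sqrt{\ell_f}\le3.5\,b\sqrt d.$$

There are fewer than $n$ calls, so all succeed with probability at least $1-n^{-10}$. Assume this event, which does not involve any query. A failure of (b) is visible during setup, and we then stop. Let $E$ be the set of pairs occurring in a collision of some call. The total number of collisions is $\widetilde O(n^{2-2\sigma})$.

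**Interpolation.** Put $m_f=\lceil\sqrt{\ell_fh}\rceil\le2\sqrt{\ell_fh}$. Let $q_f$ be the polynomial of degree at most $8m_f$ that equals $e^{\vartheta_ft}$ at all integers $|t|\le4m_f$. Define
$$\widetilde K_{ij}=\prod_fq_f\big(\langle\bar u_{if},\bar w_{jf}\rangle\big). \tag{5}$$
By (a), $\widetilde K$ equals $K$ outside $E$. Hence, for every $v$,
$$(Kv)_i=(\widetilde Kv)_i+\sum_{j:\,(i,j)\in E}(K_{ij}-\widetilde K_{ij})v_j. \tag{6}$$
It remains to evaluate the two terms.

**The low-rank term.** Concatenate the vectors over $f$ to get $\bar u_i,\bar w_j\in\{\pm1\}^{\ell_*}$. Then (5) is one fixed polynomial evaluated at $z=\bar u_i\circ\bar w_j$. With $\beta=16bC$, its degree is at most
$$D:=8\sum_fm_f\le56\,b\sqrt{dh}\le80\,b\sqrt{C\sigma}\,\log n=\frac{\log n}{8\log\beta}.$$
Expanding and using $z_t^2=1$ gives
$$\widetilde K_{ij}=\sum_{V\subseteq[\ell_*],\ |V|\le D}c_V\,\bar u_i^V\,\bar w_j^V. \tag{7}$$
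The number of terms is at most
$$\sum_{t\le D}\binom{\ell_*}t\le\beta^D(1+1/\beta)^{\ell_*}\le n^{1/8}\cdot n^{1/8}=n^{1/4}.$$
Horner's rule finds the coefficients in $\widetilde O(n^{1/4})$ operations, using $\widetilde O(1)$ additions and multiplications by linear forms without exceeding degree $D$. Each term of (7) has rank at most one. Applying the terms in turn computes $\widetilde Kv$ in $\widetilde O(n^{5/4})$ operations and $\widetilde O(n)$ space.

**The correction.** Since $2^{m_f}\le\beta^D\le n^{1/8}$, the calls to Lemma 3 cost $\widetilde O(n^{9/8})$ operations and return $\widetilde O(n^{1/8})$ sets in total.

To enumerate $E$ in small space, cut $[n]^2$ into $O(n)$ tiles of side at most $\lceil\sqrt n\rceil$. In one tile, list the collisions for each set by sorting, and remove repeated pairs with a balanced search tree. The tree holds $O(n)$ pairs. Add their contributions to (6), computing each entry from (4) and (5) in $\widetilde O(1)$ operations, and discard the tree. Sorting costs $\widetilde O(n\cdot n^{1/8}\sqrt n)=\widetilde O(n^{13/8})$ over all tiles. Processing the collisions costs $\widetilde O(n^{2-2\sigma})$, which dominates every other cost. □

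## 4 From Exact Products to Training

### 4.1 One Iteration for All Four Formulations

**Lemma 4.** *Assign each example $i$ a location $r(i)$, with every location used. Suppose the matrix in (2) is $K_{ij}=G_{r(i)r(j)}$, where $G$ is symmetric, $\mu I\preceq G\preceq\Lambda I$, and $0<\mu\le1$. If $U=\infty$, suppose each location carries only one label. For $\varepsilon\in(0,1)$, a feasible $\widehat\alpha$ with $F(\widehat\alpha)\ge\max\{0,\mathrm{OPT}-\varepsilon\}$ can be found in*
$$\Big\lceil\frac\Lambda\mu\log\frac n{\mu\varepsilon}\Big\rceil$$
*iterations. Each uses one product with $G$, and $O(n\log n)$ further operations in $O(n)$ space.*

*Proof.* **Merging.** Let $P_r$ and $N_r$ be $U$ times the numbers of positive and negative examples at location $r$, with $\infty\cdot0=0$. At most one of them is infinite.

The signed mass $s_r=\sum_{r(i)=r}y_i\alpha_i$ ranges over $[-N_r,P_r]$. Given $s_r$, the largest possible positive mass is $p_r=\min\{P_r,N_r+s_r\}$. The largest total mass is therefore
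$$g_r(s_r)=2p_r-s_r=\min\{2P_r-s_r,\ 2N_r+s_r\},$$
a finite, concave, $1$-Lipschitz function. Put $g(s)=\sum_rg_r(s_r)$. Then OPT is the supremum of
$$\Psi(s)=g(s)-\tfrac12s^\top Gs$$
over $\mathcal D=\prod_r[-N_r,P_r]$, intersected with $\{\mathbf 1^\top s=0\}$ if there is a bias. Any $s\in\mathcal D$ gives a feasible $\alpha$ with $F(\alpha)=\Psi(s)$: spread $p_r$ evenly over the positive examples at $r$, and $p_r-s_r$ over the negative ones.

**Convergence.** Start at $s=0$, where $\Psi\ge0$. Repeatedly replace $s$ by the maximizer $s^+$ over $t\in\mathcal D$ of
$$W(t)=g(t)-g(s)-(Gs)^\top(t-s)-\tfrac\Lambda2\|t-s\|^2.$$
Let $\theta=\mu/\Lambda$. For any $t\in\mathcal D$,
$$\begin{aligned}\Psi(s^+)-\Psi(s)&\ge W(s^+)\ge W\big(s+\theta(t-s)\big)\\&\ge\theta\Big[g(t)-g(s)-(Gs)^\top(t-s)-\tfrac\mu2\|t-s\|^2\Big]\ge\theta\,[\Psi(t)-\Psi(s)].\end{aligned}$$
The four inequalities use, in order, $G\preceq\Lambda I$, maximality, concavity of $g$, and $G\succeq\mu I$. Thus each step multiplies the gap to OPT by at most $1-\theta$. The initial gap is at most $n/(2\mu)$, because $\Psi(t)-\Psi(0)\le\|t\|_1-\frac\mu2\|t\|^2$. This proves the iteration count.

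**An exact step.** Up to a constant, $W(t)=g(t)-\frac\Lambda2\|t-v\|^2$, where $v=s-Gs/\Lambda$. The function $g_r$ has slope $+1$ to the left of $P_r-N_r$ and slope $-1$ to the right. Consequently, $W(t)-\Lambda\lambda\mathbf 1^\top t$ is maximized over the box by
$$t_r(\lambda)=\operatorname{clip}\Big(\operatorname{clip}\big(P_r-N_r,\ v_r-\lambda-\tfrac1\Lambda,\ v_r-\lambda+\tfrac1\Lambda\big),\,-N_r,\,P_r\Big).$$
Without bias, $s^+=t(0)$. With bias, $s^+=t(\lambda)$ for any root of $\sum_rt_r(\lambda)$.

This sum is continuous and nonincreasing. It is nonnegative for very negative $\lambda$ and nonpositive for very positive $\lambda$, so a root exists. It is linear between the $O(n)$ values of $\lambda$ at which some $v_r-\lambda\pm1/\Lambda$ equals $-N_r$, $P_r-N_r$, or $P_r$. Sort these values, find a piece containing a root by binary search, and solve a linear equation. This takes $O(n\log n)$ operations. □

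### 4.2 The Spectrum and the Total Cost

*Proof of Theorem 1.* Put $u_i=2x_i/a-\mathbf 1\in\{\pm1\}^d$. Then
$$K_{ij}=e^{-a^2d/2}\exp\big(\tfrac{a^2}2\langle u_i,u_j\rangle\big),$$
so Theorem 2 with $b=1$ multiplies by $K$. Sort the inputs, and let $G$ be the kernel matrix of the distinct ones. To multiply by $G$, place each weight on one representative example and multiply by $K$.

Let $\rho=e^{-a^2}\le\sigma/(12C)$. The matrix $G$ is a principal submatrix of $T^{\otimes d}$, where $T=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$ has eigenvalues $1\pm\rho$. We may therefore take
$$\mu=(1-\rho)^d,\qquad\Lambda=(1+\rho)^d,\qquad\frac1\mu\le\frac\Lambda\mu\le e^{3\rho d}\le n^{\sigma/4}. \tag{8}$$
Lemma 4 uses $O(n^{\sigma/4}\log(n/\varepsilon))$ products, all correct on the single event of Theorem 2. The space is $\widetilde O(n)$. The time is $\widetilde O(n^{2-7\sigma/4})\log(n/\varepsilon)$, which is within the stated bound. □

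## 5 Finite Real Alphabets

**Theorem 5.** *Fix $C\ge1$ and an integer $L\ge2$, and let $\sigma=\sigma(C,L^2)$. Suppose $\mathcal A=\{a_1,\dots,a_L\}\subset\mathbb R$ satisfies*
$$\rho:=\max_r\sum_{s\ne r}e^{-(a_r-a_s)^2}\le\frac\sigma{12C}.$$
*Then the conclusion of Theorem 1 holds for inputs in $\mathcal A^d$ with $d\le C\log n$, under the same condition on labels.*

*Proof.* For $0\le r\le L$, let $\chi_r(a_s)$ be $1$ if $s\le r$ and $-1$ otherwise. The indicator of $a_r$ is $(\chi_r-\chi_{r-1})/2$, and $\chi_0=-\chi_L$. Expanding in indicators thus gives reals $\theta_{rs}$ with
$$-(a-a')^2=\sum_{r,s=1}^L\theta_{rs}\chi_r(a)\chi_s(a')\qquad(a,a'\in\mathcal A).$$
Summing over coordinates puts $K$ in the form (4) with $b=L^2$. By Gershgorin's bound, the eigenvalues of $T=(e^{-(a_r-a_s)^2})_{r,s}$ lie in $[1-\rho,1+\rho]$. Hence (8) holds, and the proof of Theorem 1 applies. □

## 6 Additional Continuous Coordinates

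The discrete theorems are now proved. The decomposition (6) also handles mixed inputs, because it passes through an entrywise product.

**Theorem 6.** *Take $C,\mathcal A,\sigma,d$ as in Theorem 5. Let $x_i=(x_i',z_i)$, where the $x_i'\in\mathcal A^d$ are distinct, the $z_i\in\mathbb R^k$ are arbitrary, and $k\le0.24\log n/\log\log n$. For large $n$, each formulation can be trained to error $\varepsilon_n=e^{-\log^3n}$, with probability at least $1-n^{-10}$, in $n^{2-7\sigma/8+o(1)}$ total operations and $n^{1+o(1)}$ space.*

Write $K=A\circ H$, where $A$ and $H$ are the kernels of the discrete and continuous parts.

### 6.1 A Grid Approximation

**Lemma 7.** *There is a symmetric $\widehat H$ with $|\widehat H_{ij}-H_{ij}|=O(k\varepsilon_n^2)$ and the following property. After $\widetilde O(n)$ setup operations, an entry costs $\widetilde O(1)$ operations and a product $\widehat Hv$ costs $n^{1.72+o(1)}$, in $\widetilde O(n)$ space.*

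*Proof.* Put $\Gamma=\lceil2\log^3n\rceil$ and $\delta=\Gamma^{-1/2}$, and first consider one coordinate. Sort its values and shorten every gap longer than $\sqrt\Gamma$ to that length. Kernel entries change by at most $e^{-\Gamma}$. After translation the values lie in $[0,n\sqrt\Gamma]$, so binary search locates them in the grid $\delta\mathbb Z$.

Let $\phi_t(z)=(2\delta/\sqrt\pi)^{1/2}e^{-2(z-t)^2}$ and $\bar z=(z+z')/2$. Completing the square and applying Poisson summation gives
$$\begin{aligned}\sum_{t\in\delta\mathbb Z}\phi_t(z)\phi_t(z')&=e^{-(z-z')^2}\,\frac{2\delta}{\sqrt\pi}\sum_{t\in\delta\mathbb Z}e^{-4(t-\bar z)^2}\\&=e^{-(z-z')^2}\sum_{j\in\mathbb Z}e^{-\pi^2j^2\Gamma/4}\cos(2\pi j\bar z/\delta)=e^{-(z-z')^2}+O(e^{-\Gamma}).\end{aligned}$$

The window $[z-\sqrt\Gamma,z+\sqrt\Gamma)$ contains exactly $2\Gamma$ grid points. Let $t_\nu(z)$ be the one whose index is $\nu$ modulo $2\Gamma$. Keeping only the points in both windows loses $O(\sum_{j\ge0}e^{-2\Gamma-4j})=O(e^{-\Gamma})$, and leaves
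$$\sum_{\nu=1}^{2\Gamma}\phi_{t_\nu(z)}(z)\,\phi_{t_\nu(z')}(z')\,\mathbf 1\{t_\nu(z)=t_\nu(z')\}.$$

Define $\widehat H_{ij}$ as the product of these sums over the $k$ coordinates. It has error $O(ke^{-\Gamma})$ and costs $\widetilde O(1)$ operations. Expanding the product writes $\widehat H$ as a sum of $(2\Gamma)^k\le n^{0.72+o(1)}$ matrices with entries of the form $\psi_i\psi_j\mathbf 1\{\kappa_i=\kappa_j\}$. Generate these one at a time, and apply each in $\widetilde O(n)$ operations by sorting the keys $\kappa_i$. □

### 6.2 From the Approximate Kernel to the Objective

*Proof of Theorem 6.* Let $\widehat K=A\circ\widehat H$, and decompose $A$ as in (6) and (7). Each rank-one term, multiplied entrywise by $\widehat H$, is $\widehat H$ with its rows and columns rescaled. These terms cost $n^{1/4+1.72+o(1)}$ operations in total. The correction needs one entry of $\widehat H$ per pair in $E$. A product with $\widehat K$ therefore costs $\widetilde O(n^{2-2\sigma})$ operations and $\widetilde O(n)$ space.

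The discrete parts are distinct, so $A$ has the spectral bounds (8). So does $K$: entrywise products of positive semidefinite matrices are positive semidefinite, and $I\circ H=I$. Also $\eta:=\|\widehat K-K\|_2=O(nk\varepsilon_n^2)$, so $\frac\mu2I\preceq\widehat K\preceq2\Lambda I$.

Apply Lemma 4, with singleton locations, to the objective $\widehat F$ of $\widehat K$. After $\widetilde O(n^{\sigma/4})$ products it returns an $\varepsilon_n/2$-optimal $\widehat\alpha$ with $\widehat F(\widehat\alpha)\ge0$.

If $F(\alpha)\ge0$ or $\widehat F(\alpha)\ge0$, then $\frac\mu4\|\alpha\|^2\le\sqrt n\|\alpha\|$. Hence $|F(\alpha)-\widehat F(\alpha)|\le8n\eta/\mu^2\le\varepsilon_n/4$. Applying this to $\widehat\alpha$ and to a maximizer of $F$ gives $F(\widehat\alpha)\ge\mathrm{OPT}-\varepsilon_n$. □

## 7 Conclusion

On a fixed alphabet in logarithmic dimension, the Gaussian kernel agrees with a matrix of rank at most $n^{1/4}$ outside a set of entries that sorting can list in truly subquadratic time. This decomposition and a basic gradient method suffice for the training theorem.

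The constant (3) is not optimized, and we claim no improvement in the order of the exponent saving. As in the original result, the bounds count exact real operations and do not address numerical stability. We have not revisited the supplementary results of Anonymous (2027), including their Proposition 9 on mixed inputs with repeated discrete parts.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All algorithms, parameters, and proofs appear in Sections 2–6. No experiments were performed.
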